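\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\re}{Re}

\title{Closed-loop positivity and stabilization of linear systems via dynamic output feedback:\\ a real-frequency characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A necessary and sufficient algebraic condition is obtained for a continuous-time linear system to be made positive and asymptotically stable by a finite-dimensional linear output-feedback controller. Positivity refers to the state and the output of the plant. The controller starts at rest and measures a linear function of the state; neither its order nor the sign of its own state is restricted. No sign, rank or irreducibility assumption is made on the plant. Finitely many linear programs first determine a sparsity pattern. Two Hautus-type equations must then have solutions with this pattern in the closed right half-plane, and nonnegative ones on the nonnegative real axis. When the pattern is full and disturbances act on all the states, nonlinear and time-varying controllers do no better. A two-state example shows that dynamic controllers can succeed where every static state feedback fails, and that the order they need is not bounded in terms of the plant dimensions.
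\end{abstract}

\section{Introduction}

Positive systems describe quantities that cannot change sign, such as concentrations, populations and buffer contents. They are also unusually easy to analyze. As shown by Briat \cite{Briat}, their $L_1$- and $L_\infty$-gains, and their robustness against positive time-invariant uncertainties, depend only on a static-gain matrix. A controller that makes a closed loop positive therefore enforces a physical constraint and gives access to this theory. In \cite{Briat} such controllers are sought among static state feedbacks, and the algebraic conditions under which a system can be made positive in closed loop are left as an open question.

For \emph{static state feedback}, a stabilizing gain that gives a positive closed loop can be found by linear programming \cite{AitRami,Roszak,Briat}. Dynamic controllers bring nothing more than static ones if their own state is required to be nonnegative \cite{Feng}. There is however no physical reason to constrain the sign of a variable stored in a controller. Once this requirement is dropped, the problem is to make an impulse response nonnegative at all times with a controller of unknown order, and it is not clear that any finite test exists. Conditions for a particular observer-based structure in discrete time are given in \cite{Ohlin}.

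A neighboring problem is the design of \emph{externally positive loops}, presented as an open problem in \cite{Schwab}. For the reference response of a single-input single-output plant, the obstruction is a real nonnegative zero \cite{Darbha}; see also \cite{Taghavian}. Sufficient design conditions can be found in \cite{Grussler,Makdah}. Real frequencies also govern the eigenvalue tests for \emph{convex processes} and cone-constrained systems \cite{Aubin,Smirnov,Heemels}. These tests concern trajectories chosen with full knowledge of the state, under strictness or right-invertibility assumptions, and do not provide linear output-feedback controllers. In algebra, a local-to-global principle decides whether a polynomial module contains a positive element \cite{EMT}. That problem is homogeneous, whereas closed-loop responses form an affine set.

In this paper, the question of \cite{Briat} is answered for dynamic output feedback and arbitrary plants. The Laplace transform of a nonnegative decaying signal is nonnegative at every real $s\ge0$. A positive stable closed loop therefore solves, at each such $s$, one linear program involving the actuators and another involving the sensors. It is shown that these pointwise conditions are also sufficient, when they are combined with stabilizability and detectability conditions and with a sparsity pattern imposed by the behavior at $t=0$. No relation is required between the solutions at different frequencies, or between the solutions of the two programs. Analysis of a positive system thus needs only the frequency $s=0$, while its synthesis is decided along the nonnegative real axis.

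The controller is obtained in two stages. A first one makes the loop positive, with as many nonzero entries as possible, but not stable. A second one lets positive modes dominate the response and then slowly lowers their growth rates until they are negative. This is a quasi-static deformation in the spirit of \cite{Coron}, applied to growth rates instead of equilibria. The proof also uses the closed-loop parametrization of \cite{SLS}, a triangular structure familiar from decentralized control \cite{Rotkowitz,Shah}, and a power series manipulation of the kind used in positive realization \cite{Soittola}.

\textbf{Outline:} Section \ref{sec:prel} states the problem. Section \ref{sec:pattern} treats positivity without stability, and Section \ref{sec:slow} contains the deformation argument. The main theorem and its consequences are proved in Section \ref{sec:main}. Examples are given in Section \ref{sec:ex}.

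\textbf{Notations:} Inequalities are entrywise, $\one$ is the vector of ones, $e_j$ is the $j$th unit vector and $X^+$ is the pseudoinverse of $X$. A matrix is Metzler if its off-diagonal entries are nonnegative. A matrix or vector is \emph{supported on} a set of indices if it vanishes outside that set. Transfer matrices are real, rational and proper, and are called stable if their poles have negative real parts. The impulse response of a strictly proper $H$ is denoted by $\check H$, and $*$ is the convolution.

\section{Preliminaries}\label{sec:prel}

Consider the plant
\begin{equation}\label{eq:plant}
\begin{array}{lcl}
\dot x(t)&=&Ax(t)+Bu(t)+Ew(t),\qquad x(0)=x_0,\\
z(t)&=&Cx(t)+Du(t)+Fw(t),\\
y(t)&=&Mx(t),
\end{array}
\end{equation}
with state $x\in\mathbb{R}^n$, control $u$, disturbance $w$, controlled output $z\in\mathbb{R}^q$ (possibly absent) and measurement $y$. The case $M=I$ is the plant of \cite{Briat}. A \emph{controller} is a system
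\begin{equation}\label{eq:ctrl}
\dot x_K=A_Kx_K+B_Ky,\qquad u=C_Kx_K+D_Ky,\qquad x_K(0)=0,
\end{equation}
of any finite order. Its transfer matrix is denoted by $K$.

\begin{define}
The closed loop (\ref{eq:plant})--(\ref{eq:ctrl}) is \emph{positive} if $x_0\ge0$ and $w\ge0$ imply $x(t)\ge0$ and $z(t)\ge0$ for all $t\ge0$. It is \emph{asymptotically stable} if its state matrix, acting on $(x,x_K)$, is Hurwitz.
\end{define}

Let us define
\[
\cB=\mat{B\\D},\qquad \Phi_K=(sI-A-BKM)^{-1},\qquad T_K=\mat{I\\C+DKM}\Phi_K .
\]
The matrix $T_K$ maps $x_0$ to $(x,z)$ and is called the \emph{response}. For two controllers, the resolvent identity gives
\begin{equation}\label{eq:diff}
T_K-T_{K'}=\left(T_{K'}B+\mat{0\\D}\right)(K-K')M\Phi_K .
\end{equation}

\begin{proposition}\label{prop:pos}
The closed loop is positive if and only if $E\ge0$, $F\ge0$ and $\check T_K\ge0$. If $\check T_K\ge0$, then $K_0=D_K$ solves the linear program
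\begin{equation}\label{eq:L0}
A+BK_0M\ \text{is Metzler},\qquad C+DK_0M\ge0 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
We have $(x,z)=\check T_Kx_0+\check T_K*Ew+(0,Fw)$. This proves sufficiency, and taking $w=0$ shows that $\check T_K\ge0$ is necessary. For $x_0=0$ and constant $w$, we have $x(t)=tEw+o(t)$ and $z(0)=Fw$, so $E,F\ge0$ is necessary. For $w=0$, we have $x(t)=x_0+t(A+BD_KM)x_0+o(t)$ and $z(0)=(C+DD_KM)x_0$. Taking $x_0=e_j$ gives (\ref{eq:L0}).
\end{IEEEproof}

The next result is a form of the parametrization in \cite{SLS}. With $G=(sI-A)^{-1}$, let
\[
\mathcal L(Q)=\mat{GB\\I}Q\mat{MG&I},\quad
\mathcal G(Q)=\mat{G&0\\0&0}+\mathcal L(Q),\quad
\Lambda(Q)=\mat{I&0\\C&D}\mathcal L(Q)\mat{I\\0}.
\]

\begin{proposition}\label{prop:Q}
The map $K\mapsto Q=K(I-MGBK)^{-1}$ is a bijection between transfer matrices, and $T_K=\mat{I\\C}G+\Lambda(Q)$. For any realization of $K$, the poles of $\mathcal G(Q)$ are closed-loop eigenvalues. For a minimal realization there are no other closed-loop eigenvalues.
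\end{proposition}
\begin{IEEEproof}
Since $MGB$ is strictly proper, the map is well defined, with inverse $K=(I+QMGB)^{-1}Q$. Set $w=0$ and add signals $d_1$ to $\dot x$ and $d_2$ to $y$. Then $u=Q(MGd_1+d_2)$ and $x=G(d_1+Bu)$. Hence $\mathcal G(Q)$ is the closed-loop map $(d_1,d_2)\mapsto(x,u)$, and the formula for $T_K$ follows. This closed loop is obtained from the direct sum of the system $(A,I,I,0)$ and the controller by a well-posed static output feedback, which preserves minimality.
\end{IEEEproof}

A transfer matrix $Q'$ is called an \emph{admissible direction} if $\mathcal L(Q')$ is stable. If $\mathcal G(Q)$ is stable, $Q'$ is an admissible direction and $g$ is a stable scalar transfer function, then $\mathcal G(Q+gQ')$ is stable.

Two classical facts on a nonzero strictly proper scalar transfer function $h$ will be used.
\begin{itemize}
\item \emph{Landau's theorem} \cite[Ch.~II]{Widder}: if $\check h\ge0$, then the largest real part of the poles of $h$ is itself a pole.
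\item \emph{O'Cinneide's theorem} \cite{OC}: if $h$ is stable, $\check h(t)>0$ for all $t>0$, and only one pole (of any multiplicity) has the largest real part, then $\check h(t)=a^Te^{\Omega t}b$ with $a,b\ge0$ and $\Omega$ Metzler and Hurwitz.
\end{itemize}

\section{Positivity without stability}\label{sec:pattern}

This section determines which entries of a nonnegative response can be nonzero. It is assumed throughout that (\ref{eq:L0}) is feasible.

\subsection{The influence pattern}

The rows of $T_K$ are indexed by $n+q$ \emph{nodes}, the first $n$ being the states, and its columns by the states. A \emph{pattern} is a set of (node, state) pairs that contains every $(j,j)$, and contains $(i,j)$ whenever it contains $(i,k)$ and $(k,j)$.

\begin{alg}[Computing the influence pattern]\label{alg:P}
Take a solution $K_0$ of (\ref{eq:L0}), and let $P$ be the smallest pattern on which $\mat{A\\C}+\cB K_0M$ is supported. As long as there is a real matrix $R$ such that the entries of $\cB RM$ outside $P$ are nonnegative and not all zero, replace $P$ by the smallest pattern containing $P$ and the nonzero positions of $\cB RM$.
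\end{alg}

Each pass is a linear program, and $P$ is enlarged at most $n(n+q)$ times. From now on $P$ denotes the final pattern. In the proofs, $K_0$ is absorbed into the plant: $A$, $C$ and $K$ are replaced by $A+BK_0M$, $C+DK_0M$ and $K-K_0$. Thus $A$ is Metzler, $C\ge0$ and $\mat{A\\C}$ is supported on $P$. Expanding $\Phi_K$ in a Neumann series shows that $T_K$ is supported on $P$ whenever $\cB KM$ is. The same holds for every pattern visited by the algorithm.

\begin{lemma}\label{lem:support}
If $\check T_K\ge0$, then $T_K$ is supported on $P$.
\end{lemma}
\begin{IEEEproof}
Write $K=\sum_{i\ge0}R_is^{-i}$ for large $s$. We show by induction that every $\cB R_iM$ is supported on $P$. Assume that this holds below the index $i$, and let $K'=\sum_{j<i}R_js^{-j}$. Then $T_{K'}$ is supported on $P$, and (\ref{eq:diff}) gives
\[
T_K-T_{K'}=\mat{s^{-i-2}\left(BR_iM+O(1/s)\right)\\ s^{-i-1}\left(DR_iM+O(1/s)\right)} .
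\]
Outside $P$ the left-hand side equals $T_K(s)$, which is nonnegative for large real $s$. Hence $\cB R_iM\ge0$ outside $P$. Since Algorithm \ref{alg:P} has stopped, these entries are zero.
\end{IEEEproof}

\subsection{A controller that fills the pattern}

Let $\Phi_K^\gamma$ and $T_K^\gamma$ be obtained from $\Phi_K$ and $T_K$ by replacing $A$ with $A-\gamma I$. For every scalar $c$,
\begin{equation}\label{eq:res}
T_K^{\gamma-c}=T_K^\gamma(I-c\Phi_K^\gamma)^{-1}
=T_K^\gamma+cT_K^\gamma\Phi_K^{\gamma-c}
=T_K^\gamma+cT_K^{\gamma-c}\Phi_K^\gamma .
\end{equation}

\begin{lemma}\label{lem:seed}
There exist a stable $K_*$ and $c>0$ such that $\cB K_*M$ is supported on $P$, and the impulse responses of $T_{K_*}$ and $T_{K_*}^c$ are strictly positive on $P$ for all $t>0$.
\end{lemma}
\begin{IEEEproof}
Choose $\mu>0$ with $A+(\mu-1)I\ge0$, and let $\zeta=1/(s+\mu)$. Write $H\succeq H'$ if all the Taylor coefficients of $H-H'$ at $\zeta=0$ are nonnegative. The function $\zeta^i$ is the transform of $t^{i-1}e^{-\mu t}/(i-1)!$, so a nonzero strictly proper $h\succeq0$ satisfies $\check h(t)>0$ for $t>0$. The series of $\Phi_K^\gamma$ begins with $\zeta I$. By (\ref{eq:res}), for every $c>0$,
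\begin{equation}\label{eq:mono}
T_K^\gamma\succeq0\quad\Longrightarrow\quad T_K^{\gamma-c}\succeq(1-c\zeta)^{-1}T_K^\gamma .
\end{equation}
It is therefore enough to prove the following for each pattern $P'$ visited by the algorithm: there are a polynomial $K$ in $\zeta$ and $\gamma>0$ such that $\cB KM$ is supported on $P'$, $T_K^\gamma\succeq0$, and no entry of $T_K^\gamma$ in $P'$ is zero.

For the first pattern take $K=0$ and $\gamma=1$, since $\Phi_0^1=\sum_{i\ge0}(A+(\mu-1)I)^i\zeta^{i+1}$.

Assume now that the claim holds for $P'$, and let $R$ be the matrix used to enlarge it. By (\ref{eq:mono}), after decreasing $\gamma$, the coefficient $\mat{N_x\\N_z}$ of some power $\zeta^\nu$ in $T_K^\gamma$ is strictly positive on all of $P'$. Let $c=\gamma/3$ and write $T_K^{2c}=\mat{\Phi\\Z}$. Then (\ref{eq:res}) gives
\[
\Phi\succeq c\zeta^\nu N_x\Phi,\qquad Z\succeq c\zeta^\nu N_z\Phi .
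\]
For $K'=K+\delta\zeta^\nu R$, we have
\[
T_{K'}^c=\mat{\Phi\\Z'}(I-\Theta)^{-1},\qquad
\Theta=(cI+\delta\zeta^\nu BRM)\Phi,\qquad Z'=Z+\delta\zeta^\nu DRM\Phi ,
\]
and consequently
\[
\Theta\succeq\zeta^\nu(c^2N_x+\delta BRM)\Phi,\qquad
Z'\succeq\zeta^\nu(cN_z+\delta DRM)\Phi .
\]
For small $\delta>0$, the two constant matrices in parentheses are nonnegative. They are strictly positive on $P'$ and at the nonzero positions of $\cB RM$ outside $P'$. Since $\Phi\succeq\zeta I$ and $(I-\Theta)^{-1}=\sum_i\Theta^i$, we get $T_{K'}^c\succeq0$, with no zero entry in the pattern generated by these positions. This is the next pattern of the algorithm.
\end{IEEEproof}

\begin{remark}
By Lemmas \ref{lem:support} and \ref{lem:seed}, $(i,j)\in P$ exactly when state $j$ influences node $i$ in some nonnegative response, stable or not. In particular, $P$ does not depend on the choices made in Algorithm \ref{alg:P}.
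\end{remark}

\section{Slow deformation of a positive response}\label{sec:slow}

The following lemma turns positivity on an interval of real frequencies into positivity in time. It removes unstable terms $f_k\Gamma_k$ from a positive response, with the help of directions $H_k$ whose impulse responses may have any sign.

\begin{lemma}\label{lem:slow}
Let $\bar T$, $\Gamma_k$ and $H_k$, $k=1,\ldots,\ell$, be stable strictly proper matrices of the same size, let $f_k$ be strictly proper scalar functions, and let $\alpha_k\ge0$. Assume that
\begin{enumerate}
\item[a)] $\Gamma_k$ and $H_k$ are supported on a set $S_k$, and $H_k(s)$ is strictly positive on $S_k$ for all $s\in[0,\alpha_k]$;
\item[b)] the poles of $f_k$ have real parts at most $\alpha_k$;
\item[c)] the impulse response of $T_*=\bar T+\sum_kf_k\Gamma_k$ is strictly positive on $S=\bigcup_kS_k$ for all $t>0$.
\end{enumerate}
Then there are stable strictly proper scalar functions $g_k,h_k$ such that each entry in $S$ of
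\[
T=\bar T+\sum_k(g_k\Gamma_k+h_kH_k)
\]
has a strictly positive impulse response for $t>0$ and only one pole of largest real part. Outside $S$, $T=T_*$.
\end{lemma}
\begin{IEEEproof}
The last assertion is clear, so only entries in $S$ are considered. Choose $\eps,\kappa>0$ such that the impulse responses of $\bar T,\Gamma_k,H_k$ are $O(e^{-2\eps t})$ and
\[
H_k(s)\ge2\kappa\ \text{ on }S_k\quad\text{for } s\in[-\eps,\beta_k],\qquad\beta_k:=\alpha_k+2\eps .
\]
Let $d\ge1$ be at least the order of vanishing at $t=0$ of every entry of $\check T_*$ in $S$, and let $\omega(t)=(1-e^{-\eps t})^d$.

For $N\ge1$, let $\sigma_k$ be the continuous function equal to $\beta_k$ on $[0,N]$, affine on $[N,2N]$, and equal to $-\eps$ afterwards. Let $\chi$ be continuous, equal to $1$ on $[0,N]$, affine on $[N,N+1]$, and zero afterwards. Define the time functions
\[
\rho_k(t)=\exp\int_0^t\sigma_k(\tau)d\tau,\qquad g_k^0=\chi\check f_k,\qquad h_k^0=\delta\omega\rho_k,
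\]
\[
T^0=\check{\bar T}+\sum_k\left(\check\Gamma_k*g_k^0+\check H_k*h_k^0\right).
\]
The constant $\delta>0$ is chosen first, and then $N$.

\textbf{The interval $t\le N$.} Here $T^0=\check T_*+\delta\sum_k\psi_k$, where $\psi_k=\check H_k*(\omega e^{\beta_k\cdot})$ does not depend on $N$. By dominated convergence, $e^{-\beta_kt}\psi_k(t)\to H_k(\beta_k)$ as $t\to\infty$. Hence all the $\psi_k$ are nonnegative after some time $t_1$. On $[0,t_1]$ they are $O(\omega)$, while $\check T_*$ is at least a positive multiple of $\omega$. We can thus fix $\delta$, independently of $N$, so that $T^0\ge\check T_*/2$ on $[0,N]$.

\textbf{The interval $t\ge N$.} Compare
\[
\frac{(\check H_k*(\omega\rho_k))(t)}{\rho_k(t)}=\int_0^t\check H_k(\tau)\,\omega(t-\tau)\exp\Big(-\int_{t-\tau}^t\sigma_k\Big)d\tau
\]
with $H_k(\sigma_k(t))=\int_0^\infty\check H_k(\tau)e^{-\sigma_k(t)\tau}d\tau$. Since $\sigma_k\ge-\eps$, both integrands are $O(e^{-\eps\tau})$, uniformly in $N$ and $t$. For fixed $\tau$, their difference tends to zero as $N\to\infty$, uniformly in $t\ge N$, because $|\dot\sigma_k|=O(1/N)$ and $\omega(t-\tau)\to1$. For large $N$, therefore,
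\[
(\check H_k*h_k^0)(t)\ge\delta\kappa\rho_k(t)\quad\text{on }S_k,\qquad t\ge N .
\]
On the other hand, $\check f_k(t)=O(e^{(\alpha_k+\eps)t})$, $g_k^0$ vanishes after $N+1$, and $\rho_k(t)\ge e^{\beta_kN}e^{-\eps(t-N)}$. With a constant $c_1$ independent of $N$, this gives entrywise
\[
|\check{\bar T}(t)|+|(\check\Gamma_k*g_k^0)(t)|\le c_1e^{(\alpha_k+\eps)N}e^{-\eps(t-N)}\le c_1e^{-\eps N}\rho_k(t).
\]
Fix $N$ so large that also $c_1e^{-\eps N}\le\delta\kappa/2$. Then $T^0_{ij}(t)\ge\frac{\delta\kappa}{2}\sum_{k:(i,j)\in S_k}\rho_k(t)$ for $t\ge N$. Combining the two intervals, there is $\kappa'>0$ such that
\begin{equation}\label{eq:margin}
T^0(t)\ge\kappa'\omega(t)e^{-\eps t}\quad\text{on }S,\qquad t\ge0 .
\end{equation}

\textbf{Rational approximation.} Let $\theta=e^{-\eps t}$, so that $\omega=(1-\theta)^d$. The function $h_k^0/(\theta\omega)$ is constant for $t\ge2N$, and hence is a continuous function of $\theta\in[0,1]$. The function $g_k^0/\theta$ is continuous, vanishes near $\theta=0$ and is analytic near $\theta=1$. It is thus a polynomial in $\theta$ plus $\omega$ times a continuous function of $\theta\in[0,1]$.

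By the Weierstrass theorem, for every $\eta>0$ there are polynomials $\check g_k,\check h_k$ in $\theta$, without constant term, that differ from $g_k^0,h_k^0$ by at most $\eta\,\omega(t)e^{-\eps t}$. Their transforms $g_k,h_k$ are strictly proper, with poles in $\{-\eps,-2\eps,\ldots\}$. Since $\omega$ is nondecreasing and $\check\Gamma_k,\check H_k$ are $O(e^{-2\eps t})$, we obtain $|\check T-T^0|\le c_2\eta\,\omega(t)e^{-\eps t}$ with $c_2$ independent of $\eta$. For small $\eta$, $\check T$ satisfies (\ref{eq:margin}) with $\kappa'/2$. Each of its entries in $S$ then has a pole at $-\eps$, and all its other poles have real parts at most $-2\eps$.
\end{IEEEproof}

\section{Positivity and stabilization by output feedback}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{th:main}
For any plant (\ref{eq:plant}), the following statements are equivalent:
\begin{enumerate}
\item[i)] There is a controller (\ref{eq:ctrl}) for which the closed loop is positive and asymptotically stable.
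\item[ii)] The matrices $E,F$ are nonnegative, (\ref{eq:L0}) is feasible, and for every complex $s$ with $\re s\ge0$ the two systems
\begin{subequations}\label{eq:test}
\begin{align}
&(sI-A)X-BU=I,&&\mat{X\\CX+DU}\text{ supported on }P,\label{eq:testc}\\
&Y(sI-A)-VM=I,&&Y\text{ supported on }P,\label{eq:testo}
\end{align}
\end{subequations}
have solutions. For every real $s\ge0$ they have real solutions with
\begin{equation}\label{eq:sign}
X\ge0,\qquad CX+DU\ge0,\qquad Y\ge0 .
\end{equation}
\end{enumerate}
In such a case, the controller can be chosen so that the closed-loop transfer $w\mapsto(x,z)$ has a realization with a Metzler and Hurwitz state matrix and nonnegative remaining matrices.
\end{theorem}

\begin{IEEEproof}
Absorbing $K_0$ into the plant only replaces $U$ by $U-K_0MX$ and $V$ by $V-YBK_0$. The normalization of Section \ref{sec:pattern} may therefore be used.

\textbf{Proof of i)$\Rightarrow$ii)}

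Proposition \ref{prop:pos} gives $E,F\ge0$, (\ref{eq:L0}) and $\check T_K\ge0$. The matrices $X=Y=\Phi_K$, $U=KM\Phi_K$ and $V=\Phi_KBK$ are blocks of $\mathcal G(Q)$, so they have no pole in $\re s\ge0$. They satisfy the equations in (\ref{eq:test}), and Lemma \ref{lem:support} gives the supports. Finally, $T_K(s)=\int_0^\infty\check T_K(t)e^{-st}dt\ge0$ for real $s\ge0$, which is (\ref{eq:sign}).

\textbf{Proof of ii)$\Rightarrow$i)}

Let $K_*$ and $c$ be given by Lemma \ref{lem:seed}, and write $T_*,\Phi_*,T_*^c,\Phi_*^c$ for the corresponding matrices. The aim is to construct the data of Lemma \ref{lem:slow}.

Two states $i,j$ are in the same \emph{class} if $(i,j)$ and $(j,i)$ belong to $P$. With a suitable ordering of the classes, all square matrices supported on $P$ are block triangular. For a class $k$, define its downstream nodes and its upstream states by
\[
I_k=\{i:(i,j)\in P\text{ for }j\in k\},\qquad J_k=\{j:(i,j)\in P\text{ for }i\in k\}.
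\]
Then $I_k\cap J_k=k$ and $S_k:=I_k\times J_k\subseteq P$. Multiplication by a matrix supported on $P$ preserves the columns supported on $I_k$ and the rows supported on $J_k$. Let
\[
\mathcal U_k=\{u:\cB u\text{ is supported on }I_k\},\qquad
\mathcal V_k=\{v:v^TM\text{ is supported on }J_k\}.
\]
Let $\alpha_k$ be the largest real part of the poles of the diagonal block
\[
[\Phi_*]_{kk}=\left(sI-A_{kk}-[BK_*M]_{kk}\right)^{-1},
\]
and call the class \emph{unstable} if $\alpha_k\ge0$.

\emph{Step 1: stabilizability within the pattern.}
Let $b$ be supported on $I_k$, and take $x=Xb$ and $u=Ub$ from (\ref{eq:testc}). Then $(sI-A)x-Bu=b$, and $(x,Cx+Du)$ is supported on $I_k$. So is $\cB u$. By the Hautus test, the system $\dot x=Ax+Bu$, restricted to states supported on $I_k$ and to inputs in $\mathcal U_k$, is stabilizable. By (\ref{eq:testo}), the same holds for $\dot\lambda=A^T\lambda+M^Tv$, restricted to $J_k$ and $\mathcal V_k$.

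Let $\Pi_k,\Pi_k'$ be the orthogonal projectors onto $\mathcal U_k,\mathcal V_k$. Let $B_k$ consist of the rows of $B\Pi_k$ in class $k$, and $M_k$ of the columns of $\Pi_k'M$ in class $k$. Keeping only the components in class $k$ in the two Hautus tests shows that $(A_{kk},B_k,M_k)$ is stabilizable and detectable.

\emph{Step 2: positive modes.}
We claim that for every unstable class $k$ and every $s\in[0,\alpha_k]$ there are real $x,u$ such that
\begin{equation}\label{eq:mode}
(sI-A)x=Bu,\qquad (x,Cx+Du)\text{ is strictly positive on }I_k\text{ and zero elsewhere.}
\end{equation}
Write $\alpha=\alpha_k$. If $(x,u)$ satisfies (\ref{eq:mode}) at $\alpha$, and $X,U$ satisfy (\ref{eq:testc}) and (\ref{eq:sign}) at $s\le\alpha$, then
\begin{equation}\label{eq:down}
\big(x+(\alpha-s)Xx,\ u+(\alpha-s)Ux\big)
\end{equation}
satisfies (\ref{eq:mode}) at $s$. It remains to treat $s=\alpha$, which is done by induction on the size of $I_k$.

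Let $I'$ be the union, possibly empty, of the sets $I_l$ over the classes $l\subseteq I_k$ with $l\ne k$ and $\alpha_l\ge\alpha$. Let $I''=I_k\setminus I'$. This set contains $k$, and $P$ contains no pair $(i,j)$ with $i\in I''$ and $j\in I'$.

By Landau's theorem, $\alpha$ is a pole of $[\Phi_*]_{kk}$. Let $(j',j)$ be an entry of this block at which the order $d$ of that pole is largest. Every class in $I''$ other than $k$ has $\alpha_l<\alpha$, and $K_*$ is stable. By block triangularity, the vector $([T_*]_{ij})_{i\in I''}$ is therefore the product of a matrix analytic on $\re s\ge\alpha$ and a column of $[\Phi_*]_{kk}$. Hence the limits
\[
\xi_i=\lim_{s\downarrow\alpha}(s-\alpha)^d[T_*(s)]_{ij},\qquad i\in I'',
\]
exist, and $\xi_{j'}>0$. All the impulse responses in the identity $T_*=T_*^c+cT_*^c\Phi_*$ are nonnegative, so for $s>\alpha$
\[
[T_*(s)]_{ij}\ge c\,[\Phi_*(s)]_{j'j}\int_0^1[\check T_*^c(t)]_{ij'}\,e^{-st}dt .
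\]
Since $(i,j')\in P$, Lemma \ref{lem:seed} gives $\xi_i>0$ for all $i\in I''$.

Let $x$ be the state part of $\xi$, completed by zeros, and let $u=K_*(\alpha)Mx$. Pass to the limit in the rows $I''$ of the equations defining column $j$ of $T_*$. This shows that $b=(\alpha I-A)x-Bu$ vanishes on $I''$, and that $(x,Cx+Du)$ equals $\xi$ on $I''$. Both vectors are supported on $I_k$, so $b$ is supported on $I'$. Subtracting $(Xb,Ub)$ from $(x,u)$, with $X,U$ taken at $\alpha$, restores the equation in (\ref{eq:mode}) and changes only nodes in $I'$. By induction, the classes defining $I'$ have solutions of (\ref{eq:mode}) at $\alpha$. Adding a large multiple of their sum proves the claim.

The transposed argument uses (\ref{eq:testo}), the rows of $\Phi_*$ and the identity $\Phi_*=\Phi_*^c+c\Phi_*\Phi_*^c$. For every $s\in[0,\alpha_k]$ it gives $\lambda,v$ such that $\lambda^T(sI-A)=v^TM$, with $\lambda$ strictly positive on $J_k$ and zero elsewhere.

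\emph{Step 3: the matrices $H_k$.}
Let $L$ be a stabilizing state feedback, with values in $\mathcal U_k$, for the first restricted system of Step 1. For $s\ge0$, the solutions of $(sI-A)x=Bu$ in that system are
\[
x=(sI-A-BL)^{-1}B\eta,\qquad u=Lx+\eta,\qquad\eta\in\mathcal U_k,
\]
where the inverse is taken on the states in $I_k$. For each $s\in[0,\alpha_k]$, the vectors $\eta$ that give (\ref{eq:mode}) form a nonempty convex set, and each of them remains valid near $s$. A partition of unity gives a continuous choice $\eta(s)$. By the Weierstrass theorem, it can be replaced by a polynomial in $1/(s+1)$ with coefficients in $\mathcal U_k$.

We obtain stable transfer vectors $x_k=GBu_k$ and $u_k$ that satisfy (\ref{eq:mode}) on $[0,\alpha_k]$, with $(x_k,Cx_k+Du_k)$ supported on $I_k$ for all $s$. Stable $\lambda_k^T=v_k^TMG$ and $v_k$ are obtained in the same way. Then $Q_k=u_kv_k^T$ is an admissible direction, and
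\[
H_k:=\Lambda(Q_k)=\mat{x_k\\Cx_k+Du_k}\lambda_k^T
\]
is stable, strictly proper, supported on $S_k$, and strictly positive there for $s\in[0,\alpha_k]$.

\emph{Step 4: the matrices $\Gamma_k$.}
Number the unstable classes so that $\alpha_1\ge\cdots\ge\alpha_\ell$. They are now stabilized one at a time, without regard to positivity. By Step 1, $(A_{kk},B_k,M_k)$ has a stabilizing controller $K_k$.

Since $\cB K_*M$ is supported on $P$, the columns of $K_*M$ in class $k$ take their values in $\mathcal U_k$, and the rows of $BK_*$ in class $k$ take theirs in $\mathcal V_k$. Hence $[BK_*M]_{kk}=B_k\tilde K_kM_k$, where $\tilde K_k=B_k^+[BK_*M]_{kk}M_k^+$ is stable. For $k=0,\ldots,\ell$, let
\[
K^{(k)}=K_*+\sum_{l\le k}\Pi_l(K_l-\tilde K_l)\Pi_l',
\]
and let $Q^{(k)}$ be its parameter in Proposition \ref{prop:Q}. The $l$th term changes $\cB KM$ only on $S_l$, which meets no diagonal block other than the $l$th.

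Realize $K^{(k)}$ as a parallel connection, using minimal realizations of $K_*$ and $\tilde K_l$. The closed-loop characteristic polynomial is $\det(sI-A_K)\det(sI-A-BK^{(k)}M)$. By block triangularity, it is the product of a Hurwitz polynomial and of the factors $\det([\Phi_*]_{ll}^{-1})$ over the classes not yet stabilized. In $\re s\ge0$ these factors are analytic, and they vanish only at poles of $[\Phi_*]_{ll}$. Thus $\mathcal G(Q^{(\ell)})$ is stable, and the poles of $\mathcal G(Q^{(k-1)})$ and $\mathcal G(Q^{(k)})$ have real parts at most $\alpha_k$.

Let $\pi_k$ be the monic least common denominator of $\mathcal L(Q^{(k-1)}-Q^{(k)})$, and define
\[
1+f_k=\frac{(s+1)^{\deg\pi_k}}{\pi_k},\qquad
Q_k'=\frac{Q^{(k-1)}-Q^{(k)}}{1+f_k},\qquad\Gamma_k=\Lambda(Q_k').
\]
Then $f_k$ is strictly proper, its poles have real parts at most $\alpha_k$, and $Q_k'$ is an admissible direction. By (\ref{eq:diff}), $T_{K^{(k-1)}}-T_{K^{(k)}}$ is supported on $S_k$, and so is $\Gamma_k$. For $\bar Q=Q^{(\ell)}+\sum_kQ_k'$, the matrix $\mathcal G(\bar Q)$ is stable. Since $Q^{(0)}=\bar Q+\sum_kf_kQ_k'$, the response $\bar T$ associated with $\bar Q$ satisfies $T_*=\bar T+\sum_kf_k\Gamma_k$.

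\emph{Step 5: conclusion.}
All the assumptions of Lemma \ref{lem:slow} hold. With the functions $g_k,h_k$ that it provides, let
\[
Q=\bar Q+\sum_k(g_kQ_k'+h_kQ_k),
\]
the sum being empty if no class is unstable. The matrix $\mathcal G(Q)$ is stable and the associated response is the matrix $T$ of the lemma, for which $\check T\ge0$. By Propositions \ref{prop:pos} and \ref{prop:Q}, a minimal realization of $K=(I+QMGB)^{-1}Q$ satisfies i).

Every nonzero entry of $T$ has a strictly positive impulse response for $t>0$ and only one pole of largest real part. On $S$ this is Lemma \ref{lem:slow}. Outside $S$, the entry is a power series in $1/(s+\mu)$ with nonnegative coefficients. By Pringsheim's theorem, its poles lie in a closed disc centered at $-\mu$ whose rightmost point is a pole. O'Cinneide's theorem gives a positive stable realization of each entry. Their direct sum gives one for $T$, and hence for $TE+\mat{0\\F}$.
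\end{IEEEproof}

\begin{remark}
There are finitely many patterns, so statement ii) is a first-order formula in the entries of the plant. By the Tarski--Seidenberg theorem, the plants of given dimensions that satisfy i) form a semialgebraic set, and i) is decidable for rational data. Only a bounded range of real frequencies matters. Indeed, if $\re s$ exceeds the spectral abscissa of $A+BK_0M$, then (\ref{eq:test}) holds with $X=Y=(sI-A-BK_0M)^{-1}$, and so does (\ref{eq:sign}) for real $s$.
\end{remark}

\begin{remark}
The last assertion of Theorem \ref{th:main} means that the linear programs of \cite{Briat} for gains and robustness apply to the closed loop. The theorem does not determine the smallest achievable gains.
\end{remark}

\subsection{Consequences}

\begin{corollary}[Decay rate]
Let $\beta\ge0$. A positive closed loop with all its eigenvalues in $\re s<-\beta$ exists if and only if statement ii) holds with $\re s\ge-\beta$ and $s\ge-\beta$ in place of $\re s\ge0$ and $s\ge0$.
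\end{corollary}
\begin{IEEEproof}
Adding $\beta I$ to $A$ and $A_K$ shifts the closed-loop eigenvalues by $\beta$, multiplies $\check T_K$ by $e^{\beta t}$, and leaves (\ref{eq:L0}) and $P$ unchanged.
\end{IEEEproof}

For irreducible plants, the test becomes a condition on real zeros below the Perron eigenvalue.

\begin{corollary}[Irreducible plants]\label{cor:irr}
Let $A$ be Metzler and irreducible, with Perron eigenvalue $\alpha\ge0$. Let $C,E,F$ be nonnegative, with no zero row in $C$, and let $B,D,M$ be arbitrary. Then i) holds if and only if $(A,B,M)$ is stabilizable and detectable and, for every $s\in[0,\alpha]$, there are $x>0$, $\lambda>0$, $u$ and $v$ such that
\begin{equation}\label{eq:irr}
(sI-A)x=Bu,\qquad Cx+Du>0,\qquad\lambda^T(sI-A)=v^TM .
\end{equation}
If moreover $z$ is absent, $u$ and $y$ are scalar and $(A,B,M)$ is minimal, then i) holds if and only if no entry of $\operatorname{adj}(sI-A)B$ or of $M\operatorname{adj}(sI-A)$ has a root in $[0,\alpha]$.
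\end{corollary}
\begin{IEEEproof}
The pattern contains all pairs, so solvability of (\ref{eq:test}) amounts to the Hautus tests. At $s=\alpha$, the Perron vectors satisfy (\ref{eq:irr}) with $u=0$ and $v=0$. If (\ref{eq:sign}) holds, then (\ref{eq:down}) and its transpose give (\ref{eq:irr}) on $[0,\alpha]$. Conversely, adding large multiples of $(x\one^T,u\one^T)$ and $(\one\lambda^T,\one v^T)$ to real solutions of (\ref{eq:test}) gives (\ref{eq:sign}) on $[0,\alpha]$. For $s>\alpha$, take $X=Y=G(s)$.

In the scalar minimal case, the solutions of $(sI-A)x=Bu$ are the multiples of the nonzero vector $(\operatorname{adj}(sI-A)B,\det(sI-A))$. At $s=\alpha$ the entries of $\operatorname{adj}(sI-A)B$ have a common strict sign. They keep a common strict sign on $[0,\alpha]$ exactly when none of them vanishes there. The same holds for $\lambda$.
\end{IEEEproof}

\begin{corollary}[Nonlinear and time-varying controllers]
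Assume that $E=I$, $F\ge0$, (\ref{eq:L0}) is feasible and $P$ contains all pairs. Suppose that some causal map $y\mapsto u$ gives a closed loop that has a solution on $[0,\infty)$ for every $x_0\ge0$ and $w=0$. Suppose that every solution with $x_0\ge0$ and $w\ge0$ satisfies $x,z\ge0$, and also $x(t)\to0$ when $w=0$. Then i) holds.
\end{corollary}
\begin{IEEEproof}
We verify ii), in which the support constraints are void.

If (\ref{eq:testc}) has no solution at $s$, there is $\eta\ne0$ with $\eta^TA=s\eta^T$ and $\eta^TB=0$. For $w=0$ we get $\eta^Tx(t)=e^{st}\eta^Tx_0$, which does not tend to zero for some $x_0=e_j$. If $s$ is real and column $j$ has no solution satisfying (\ref{eq:sign}), Farkas' lemma gives $\eta$ and $\varphi\ge0$ with
\[
\eta^T(A-sI)\ge\varphi^TC,\qquad\eta^TB=\varphi^TD,\qquad\eta_j>0 .
\]
For $x_0=e_j$ and $w=0$, this implies $\frac{d}{dt}\eta^Tx\ge s\eta^Tx+\varphi^Tz\ge s\eta^Tx$. Again $x$ does not tend to zero.

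Now fix a solution $x$ with $x_0=\one$ and $w=0$, and let $\delta>0$ be small. If (\ref{eq:testo}) has no solution at $s$, there is $\xi\ne0$, real if $s$ is real, with $A\xi=s\xi$ and $M\xi=0$. Then $x+\delta\re(e^{st}\xi)$ has the same measurement as $x$. It is thus another solution, with a nonnegative initial state, and it does not tend to zero. If $s$ is real and row $i$ has no solution with $Y\ge0$, Farkas' lemma gives $\xi$ with
\[
(sI-A)\xi\ge0,\qquad M\xi=0,\qquad\xi_i<0 .
\]
Then $x+\delta e^{st}\xi$ is a solution for the initial state $\one+\delta\xi\ge0$ and the disturbance $w=\delta e^{st}(sI-A)\xi\ge0$. Its $i$th component eventually becomes negative, which is a contradiction.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

In all the examples, $E=I$ and $F=0$.

\subsection{A ring with one actuator and one sensor}

Consider the plant without output $z$ given by
\[
A=\mat{0&0&1\\1&0&0\\0&1&0},\qquad B=\one,\qquad M=\one^T .
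\]
Every column of $A$ has a zero off-diagonal entry. A static state feedback that keeps the state matrix Metzler is therefore nonnegative, and cannot stabilize the plant. The linear programs of \cite{AitRami,Briat} are infeasible.

On the other hand, the only unstable eigenvalue is $1$, it is controllable and observable, and (\ref{eq:irr}) holds with $x=\lambda=\one$. By Corollary \ref{cor:irr}, a dynamic output feedback exists. One such controller is $K(s)=-3/(4s+8)$. The closed-loop eigenvalues then all have real part $-1/2$, and the entries of $\check\Phi_K$ are
\[
\frac13e^{-t/2}\left[1+\frac{3t}{2}+2\cos\Big(\frac{\sqrt3\,t}{2}-\frac{2\pi k}{3}\Big)\right]\ge0,\qquad k=0,1,2 .
\]

\subsection{The frequency zero is not enough, and the order is unbounded}

For $a>0$, consider
\[
\dot x_1=3x_1+u,\qquad\dot x_2=ax_1-x_2,\qquad z=x_2+u,\qquad y=x_1 .
\]
With a static state feedback, $z\ge0$ forces a nonnegative gain on $x_1$. A Metzler closed-loop matrix then has a positive diagonal entry and is unstable.

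The pattern $P$ contains all pairs except $(1,2)$. System (\ref{eq:testo}) is solved by $Y=\operatorname{diag}(0,1/(s+1))$ and a suitable $V$. The second column of (\ref{eq:testc}) is solved with zero control. In the first column $X_{11}$ is free, $X_{21}=aX_{11}/(s+1)$, and the output entry is
\begin{equation}\label{eq:Z}
Z=\frac{(s-1)^2+a-4}{s+1}\,X_{11}-1 .
\end{equation}
By Theorem \ref{th:main}, the plant can be made positive and stable if and only if $a>4$. For $3<a\le4$, the test succeeds at $s=0$ and fails at $s=1$.

Let now $a>4$ and take any positive stable closed loop. Its response $Z(s)$ from $x_0=e_1$ to $z$ satisfies (\ref{eq:Z}) with a stable $X_{11}$, so $Z(1+\mathrm i\sqrt{a-4})=-1$. Let $p_1,\ldots,p_\nu$ be the poles of $Z$, with multiplicities. Positivity gives $|Z(s)|\le Z(1)$ for $\re s\ge1$. Apply the maximum principle on $\re s\le1$ to $Z(s)\prod_i(s-p_i)/(s-2+\bar p_i)$. Since $|1-p_i|\ge1$, we get
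\[
|Z(s)|\le\Big(\frac{2\nu+1}{2\nu-1}\Big)^\nu Z(1)\le3Z(1)\qquad\text{for }|s-1|\le\frac1{2\nu}.
\]
By Schwarz's lemma, $|Z(s)-Z(1)|\le8\nu Z(1)|s-1|$ on this disc. Hence $\re Z(s)\ge0$ for $|s-1|\le1/(8\nu)$, which forces $\nu>1/(8\sqrt{a-4})$. The controller order thus exceeds
\[
\frac{1}{8\sqrt{a-4}}-2 .
\]
No design method whose controller order is bounded in terms of the plant dimensions can therefore be exact.

\subsection{The pattern cannot be omitted}

Consider, without output $z$,
\[
\dot x_1=x_1+u,\qquad\dot x_2=-x_2,\qquad\dot x_3=-x_3-u,\qquad y=x_1-x_2 .
\]
The matrices $A-2Be_1^T$ and $A-2e_1M$ are Metzler and Hurwitz. Their resolvents solve (\ref{eq:test})--(\ref{eq:sign}) if the support constraints are ignored. However, the entries $(1,2)$ and $(3,2)$ of $BRM$ are $-R$ and $R$, so $P$ is the diagonal. A diagonal $X$ forces $U_1=0$, and (\ref{eq:testc}) fails at $s=1$. No controller (\ref{eq:ctrl}) makes this loop positive and stable.

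\section{Conclusion}

The continuous-time linear plants that can be made positive and stable by linear dynamic output feedback have been characterized. The behavior at $t=0$ fixes a pattern, computed by linear programming. Within this pattern the problem separates into a control test and an observation test, in which sign constraints appear only at nonnegative real frequencies. The condition is algebraic although the controller order cannot be bounded in terms of the plant dimensions. The smallest order, the best achievable $L_1$- and $L_\infty$-gains, and the case of uncertain plants are not settled by these results.

\end{document}
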